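# Sharp Thresholds and Berry–Esseen Rates for Inference with LinUCB

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan, Tan and Wei (2025) proved a central limit theorem for LinUCB on the $d$-dimensional unit ball, for an exploration parameter $\beta\gg d^2(\sigma\sqrt{d+\log\log T}+1)$ that is polylogarithmic in the horizon $T$. We determine how much exploration this theorem needs and how accurate it is. Take Gaussian noise, isotropic tie-breaking, $\beta$ above a constant, and $T$ above a fixed power of $\beta d$. Then $k$ coordinates of the rescaled error are jointly asymptotically standard normal, uniformly in the horizon and the noise level, if and only if $\beta\gg\sqrt k$, whatever the dimension. In particular, the spherical Wald set is asymptotically exact precisely when $\beta\gg\sqrt d$, which includes the usual tuning of LinUCB. For fixed $d$, the worst-case error of the normal approximation is of exact order $\beta^{-2}$. For sub-Gaussian noise and arbitrary tie-breaking, $\beta\gg d^{3/2}$ suffices for any fixed number of coordinates.

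## 1 Introduction

A bandit algorithm chooses each observation in the light of earlier ones, so estimators computed from its data need not have their classical distributions. The usual remedy is the stability condition of Lai and Wei (1982): if the design matrix is asymptotically deterministic, least squares is asymptotically normal.

We study the linear model
$$r_t=\langle a_t,\theta^\star\rangle+\epsilon_t,\qquad \|\theta^\star\|=1,\tag{1}$$
where LinUCB selects $a_t$ from the unit ball of $\mathbb R^d$. A larger exploration parameter $\beta$ makes the design more predictable but costs regret. This leads to the question:

*How much must LinUCB explore for its estimator to be approximately normal, and how good is the approximation?*

### 1.1 Prior art

Put $\lambda_t^\star=\beta\sqrt{2t/(d+1)}$. Fan, Tan and Wei (2025, Theorem 1) show that the error of the normalized ridge estimator, projected on $(\theta^\star)^\perp$ and multiplied by $\sqrt{\lambda_T^\star}/\sigma$, is asymptotically standard normal if
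$$\beta\gg d^2\big(\sigma\sqrt{d+\log\log T}+1\big),\qquad \beta=O(\operatorname{polylog}T).\tag{2}$$
For the usual choice $\beta\asymp\sqrt{d\log T}$, this requires $d^4\ll\log T$. They leave Berry–Esseen bounds open.

Shen et al. (2026) obtain efficient inference for scalar targets under a directional form of stability. Their application to LinUCB assumes a lower bound on $\beta$ of the same order as (2). Liu, Tan and Xu (2026) prove a central limit theorem for finitely many actions with small gaps. Ben Yahmed et al. (2026) treat every $\beta>0$ on curved action sets and bound the smallest design eigenvalue below by order $\beta\sqrt{t/d}$, up to iterated logarithms. Their goal is regret rather than a limit law.

### 1.2 Our contributions

- **A sharp threshold (Theorem 1).** With Gaussian noise, the normal approximation for $k$ coordinates holds if and only if $\beta\gg\sqrt k$. For the full vector this lowers the requirement from order $d^{5/2}$ to $d^{1/2}$, and $d$ may grow polynomially in $T$. The range includes designs for which the stability property used by Fan, Tan and Wei fails.
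- **The optimal rate (Theorem 2).** For fixed $d$, the error is $O(\beta^{-2})$ in total variation, with a matching worst-case lower bound. Under the usual tuning this is $1/\log T$.
- **General noise (Theorem 3).** In the original model, $\beta\gg d^{3/2}$ suffices. For fixed $d$, $\beta$ may diverge arbitrarily slowly or grow like a small power of $T$.
- **The design spectrum (Theorem 4).** The non-leading inverse eigenvalues average to $1/\lambda_T^\star$ with relative error $O(\min\{1/\beta,d/\beta^2\})$, without logarithmic factors.

### 1.3 Other related works

**Stability and exploration.** Stability of multi-armed UCB goes back to Kalvit and Zeevi (2021) and Khamaru and Zhang (2024). Chen and Lu (2026) raise the question of the convergence rate there, and Halder et al. (2026) prove a quantitative central limit theorem for a regularized algorithm. Growth of the design on curved action sets is also studied by Banerjee et al. (2023) and Güçlü, Bose and Birge (2026).

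**Ideas we borrow.** The scale $\lambda_t^\star$ and the analysis of actions in the design eigenbasis come from Fan, Tan and Wei, although we use none of their theorems. Ben Yahmed et al. use shifted log-determinants as potentials, and bound the bonus below through the smallest eigenvalue. Averaging a sequential experiment over a smooth prior and integrating by parts is the method of Woodroofe (1989); see also Du, Nair and Janson (2025). The passage from Bayesian to frequentist statements by invariance is classical (Hora and Buehler, 1966), as is Le Cam's identification of a limit law through contiguity.

### 1.4 Organization and notation

**Paper organization.** Section 2 defines the algorithm, Section 3 states the results, Section 4 describes the evolution of the design, and Section 5 lists open problems. Proofs are in the appendices.

**Notation.** Let $n=d-1\ge1$ and
$$\gamma=d/\beta,\qquad \kappa=\min\{\gamma,\gamma^2\}.$$
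We write $\|\cdot\|$ for Euclidean and operator norms, $\|x\|_M^2=x^\top Mx$, and $\Delta X_t=X_{t+1}-X_t$. The noise level $\sigma$ ranges over a fixed interval $[\sigma_1,\sigma_2]$ with $0<\sigma_1<\sigma_2$. Positive constants $c,C$ depend only on this interval and on any subscripts they carry.

## 2 Preliminaries

### 2.1 The LinUCB algorithm

Define
$$\Lambda_t=I+\sum_{s\le t}a_sa_s^\top,\qquad P_t=\Lambda_t^{-1},\qquad \bar\theta_t=P_t\sum_{s\le t}a_sr_s,\qquad \hat\theta_t=\frac{\bar\theta_t}{\|\bar\theta_t\|},\qquad e_t=\bar\theta_t-\theta^\star.$$
If $\bar\theta_t=0$, the choice of the unit vector $\hat\theta_t$ counts as a tie. As in Fan, Tan and Wei, LinUCB plays
$$a_{t+1}\in\arg\max_a\ \langle a,\hat\theta_t\rangle+\beta\|a\|_{P_t}.\tag{3}$$
Let $\lambda_{t,1}\ge\dots\ge\lambda_{t,d}$ be the eigenvalues of $\Lambda_t$, with orthonormal eigenvectors $v_{t,i}$, and put $y_{t,i}=\lambda_t^\star/\lambda_{t,i}$.

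### 2.2 Measuring the normal approximation

For $1\le k\le n$, let $U\in\mathbb R^{d\times k}$ have orthonormal columns orthogonal to $\theta^\star$. Set
$$W=\frac{\sqrt{\lambda_T^\star}}{\sigma}U^\top(\hat\theta_T-\theta^\star),\qquad 
\mathsf D_k(T,\sigma)=\sup_{\mathcal C\text{ convex}}\big|\mathbb P(W\in\mathcal C)-\mathcal N(0,I_k)(\mathcal C)\big|.$$
For $k=n$, $W$ is the statistic of Fan, Tan and Wei.

## 3 Main results

### 3.1 Assumptions

**Assumption 1 (Unit ball).** The maximum in (3) is over the unit ball, and $\|\theta^\star\|=1$.

**Assumption 2 (Sub-Gaussian noise).** Given the past and $a_t$, the noise $\epsilon_t$ has mean zero and variance $\sigma^2$, and its moment generating function at $s$ is at most $e^{\sigma^2s^2/2}$.

These are the assumptions of the original theorem. The sharp results concern the following special case.

**Assumption 3 (Gaussian noise, isotropic ties).** The noise is i.i.d. $\mathcal N(0,\sigma^2)$. The algorithm first draws a uniformly random orthonormal basis. It resolves ties by a fixed measurable rule applied to $\Lambda_t$ and, when defined, $\hat\theta_t$, written in that basis.

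All four theorems assume
$$\beta\ge\beta_0,\qquad T\ge T_{\min}:=(\beta d)^{C_0},$$
where $\beta_0=\beta_0(\sigma_1,\sigma_2)$ and the absolute constant $C_0$ are sufficiently large. Condition (2) implies both inequalities for large $T$.

### 3.2 Main theorems: asymptotic normality and confidence sets

Define the worst-case error
$$\overline{\mathsf D}_k(d,\beta)=\sup_{\sigma\in[\sigma_1,\sigma_2]}\ \sup_{T\ge T_{\min}}\mathsf D_k(T,\sigma).$$

**Theorem 1 (Sharp threshold).** *Under Assumptions 1 and 3, along any sequence of triples $(d,k,\beta)$,*
$$\overline{\mathsf D}_k(d,\beta)\to0\quad\Longleftrightarrow\quad \beta/\sqrt k\to\infty.$$

**Theorem 2 (Optimal Berry–Esseen rate).** *Suppose Assumptions 1 and 3 hold.*

*(a) The total variation distance between the law of $W$ and $\mathcal N(0,I_k)$ is at most $C_d\beta^{-2}$.*

*(b) For all $d,k,\sigma,T$, there are $T'\in[T,CT]$ and $\sigma'\in[(1-T^{-1/5})\sigma,\sigma]$ such that*
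$$\mathsf D_k(T',\sigma')\ge c\min\Big\{1,\ \frac{\sqrt k}{\beta},\ \frac{d\sqrt k}{\beta^2}\Big\}.$$

*In particular, $\overline{\mathsf D}_k(d,\beta)\asymp\beta^{-2}$ for fixed $d$.*

The next theorem contains the original one.

**Theorem 3 (General noise).** *Under Assumptions 1 and 2, with any tie-breaking rule, if $k$ is fixed and $\beta/d^{3/2}\to\infty$, then $W\Rightarrow\mathcal N(0,I_k)$.*

For inference, let $\hat\sigma^2=T^{-1}\sum_t(r_t-\langle a_t,\bar\theta_T\rangle)^2$.

**Corollary 1 (Confidence sets).** *Suppose Assumptions 1 and 3 hold.*

*(a) Consider the spherical set*
$$\big\{\theta:\ \|\theta\|=1,\ \ \lambda_T^\star\|\hat\theta_T-\theta\|^2\le\hat\sigma^2\chi^2_{n,1-\delta}\big\}.$$
*The supremum over $\delta,\sigma,T$ of the absolute difference between its coverage and $1-\delta$ tends to zero if and only if $\beta/\sqrt d\to\infty$. For fixed $d$, it is of order $\beta^{-2}$.*

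*(b) If $d\to\infty$ and $\beta\gg\log^2d$, the ellipsoid $\{\theta:\|\bar\theta_T-\theta\|_{\Lambda_T}^2\le\hat\sigma^2\chi^2_{d,1-\delta}\}$ has limiting coverage $1-\delta$.*

**The usual tuning suffices.** With $\beta\asymp\sqrt{d\log T}$, the spherical set is asymptotically exact for all $d\le T^c$.

**Normality without stability.** Fan, Tan and Wei derive their theorem from $U^\top\Lambda_TU/\lambda_T^\star\to I_n$. If $\sqrt d\ll\beta\ll d$, the norm of this matrix tends to infinity in probability (end of Appendix B), yet Theorem 1 gives the joint normal limit.

### 3.3 Technical overview

All the results rest on the following estimates.

**Theorem 4 (Design spectrum).** *Under Assumptions 1 and 2, for every $p\ge1$,*
$$\Big\|\sum_{i\ge2}(1-y_{T,i})\Big\|_{L^p}+\Big\|\sum_{i\ge2}(1-y_{T,i})^2\Big\|_{L^p}+\Big\|\sum_{i\ge2}\log y_{T,i}\Big\|_{L^p}\le C_p\kappa.$$
*Moreover, $y_{T,d}$, $\|e_T\|_{\Lambda_T}^2/d$ and $(T\|\bar\theta_T\|_{P_T}^2-1)/\gamma^2$ have $L^p$ norms at most $C_p$.*

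**From the spectrum to the threshold.** By isotropy we may treat $\theta^\star$ as uniform on the sphere. Its posterior is then $\mathcal N(\bar\theta_T,\sigma^2P_T)$ conditioned on unit norm. Without this conditioning, Theorem 4 would give a relative variance error $O(1/\beta)$, and $k$ coordinates detect relative errors of size $1/\sqrt k$. We handle the conditioning by comparing the unit sphere with nearby spheres.

**The exponent in the rate.** For fixed $d$, the posterior has corrections of order $1/\beta$. They cancel after averaging over directions and over the data.

## 4 Non-asymptotic evolution of the cumulative covariance

Let $\mu_t$ be the maximum value in (3), and set
$$w_t=\|a_{t+1}\|_{P_t},\qquad b_t=\langle a_{t+1},e_t\rangle,\qquad \alpha_{t,i}=\langle a_{t+1},v_{t,i}\rangle,$$
$$\ell_t=\frac{\beta}{\mu_tw_t},\qquad z_t=\frac{\lambda_t^\star}{\ell_t},\qquad g_{t,i}=1-\frac{\ell_t}{\lambda_{t,i}}.$$
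The level $\ell_t$ lies below the spectrum (Lemma 1), so $0\le g_{t,i}<1$ and $y_{t,i}\le z_t$. For $\tau\ge0$ define
$$K_t^\tau=t\sum_{i\ge2}\frac{g_{t,i}\alpha_{t,i}^2}{\lambda_{t,i}+\tau},\qquad Y_t^\tau=t\,\bar\theta_t^\top(\Lambda_t+\tau I)^{-1}\bar\theta_t-1,\qquad \Omega_t=2t\sum_{i\ge2}\frac{\alpha_{t,i}^2}{\lambda_{t,i}},$$
$$\mathcal L_t=-\sum_{i\ge2}\log y_{t,i},\qquad \mathcal H_t=\sum_{i\ge2}\log\frac{1+y_{t,i}}{2\sqrt{y_{t,i}}}\ge0.$$
The quantity $K_t^\tau$ measures *excess exploration*, meaning effort spent on directions already above the level $\ell_t$. We often drop the index $t$.

**Error conventions.** Let $\Pi=\beta d\log T$ and $s_0=\lceil T^{9/10}\rceil$.

- $\widetilde O(x)$ denotes a quantity bounded by $C\Pi^Cx$, with an absolute exponent.
- $o_*$ denotes any $\widetilde O(T^{-1/5})$ term.
- A term is *negligible* if it is $\widetilde O(T^{-1/40})$. We take $C_0$ so large that all negligible terms below are $O((\beta d)^{-10})$ whenever $T\ge\sqrt{T_{\min}}/2$.
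- $\xi$ denotes a nonnegative random variable, which may change between lines, with $\mathbb P(\xi>x)\le Ce^{-x/C}$.

The pathwise statements below hold for $T\ge\sqrt{T_{\min}}/2$ on the event
$$\mathcal G_T=\Big\{\max_{t\le T}\|e_t\|_{\Lambda_t}\le C\Pi\Big\}.$$

**Proposition 1 (One-step dynamics).** *Let $s_0\le t\le T$, $0\le\tau=\widetilde O(\sqrt T)$ and $\phi=\ell_t/(\ell_t+\tau)$. Then*
$$\Omega=(d+1)z^2-2+o_*,\qquad 2t\,\Delta\mathcal L=\Omega-n+o_*=(d+1)(z^2-1)+o_*,\tag{4}$$
$$2t\,\Delta\sum_{i\ge2}\log(\lambda_{t,i}+\tau)=\phi\Omega+2(1-\phi)K^\tau+o_*,\tag{5}$$
$$o_*\le Y^\tau\le K^\tau+o_*,\qquad K^\tau=\phi K^0+(1-\phi)Y^\tau+o_*,\tag{6}$$
$$\Delta Y^\tau=\frac{Y^\tau-2K^\tau-(K^\tau)^2+o_*}{t}+h_t^\tau(\epsilon_{t+1}-b_t)+\nu_t^\tau(\epsilon_{t+1}-b_t)^2.\tag{7}$$
*The coefficients are known to the algorithm before it observes $r_{t+1}$, and*
$$|h_t^\tau|\le\frac{2K^0+o_*}{\lambda_{t,d}+\tau},\qquad \nu_t^\tau=(1+o_*)\,t\sum_i\frac{\alpha_{t,i}^2}{\lambda_{t,i}^2(\lambda_{t,i}+\tau)}.$$

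The negative terms in (7) limit the total excess exploration. To quantify this, let $T_j=\lceil T/2^j\rceil$ and
$$M_t=d+\sum_{s=\lceil t/2\rceil}^{t-1}\big[w_s^2(1+\epsilon_{s+1}^2)+b_s^2\big],\qquad \bar M_T=\sum_{j\ge0}2^{-j/8}M_{T_j},\qquad \hat\gamma=\frac{\bar M_T+\xi}{\beta}.$$

**Proposition 2 (Total excess exploration).** *With $\tau=\lambda_T^\star$,*
$$|Y_T^0|+\sum_{t=s_0}^{T-1}\Big(\frac tT\Big)^{1/4}\frac{(K_t^0)^2}{t}\le C\hat\gamma^2,\qquad \sum_{t=s_0}^{T-1}\frac{K_t^\tau}{t}\le C\min\{\hat\gamma,\hat\gamma^2\}.$$

The excess exploration in turn bounds the distance of the spectrum from $\lambda_T^\star$.

**Proposition 3 (Concentration of the spectrum).**
$$\mathcal H_T+|\mathcal L_T|+d\sum_{T/2\le t<T}\frac{(z_t-1)^2}{t}\le C\min\{\hat\gamma,\hat\gamma^2\}.$$

Finally, the spectrum controls $\bar M_T$, which closes the argument.

**Proposition 4 (Closing the estimates).** *We have $\|e_T\|_{\Lambda_T}^2\le C(\sqrt{d\bar M_T}+\hat\gamma+\xi)$. For $T\ge T_{\min}$, we have $\|\bar M_T\|_{L^p}\le C_pd$, and hence $\|\hat\gamma\|_{L^p}\le C_p\gamma$.*

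## 5 Conclusion and future work

The exploration needed for normality is set by the number of coordinates examined, and the approximation error in fixed dimension is of order $\beta^{-2}$.

Several questions remain. The sharp results use Gaussian noise and isotropic ties, and we do not know the threshold without them. We have not optimized $C_0$ or treated $\beta<\beta_0$. The lower bound holds at a nearby horizon and noise level, and is not claimed for each one. When $d$ grows, we match its threshold but not its rate.

## A Technical preparations

The lemmas below are proved in Appendix F.

**Lemma 1 (The action).** *We have $\|a_{t+1}\|=1$, $1\le\mu_t\le1+\beta w_t$, $\ell_t\le\lambda_{t,d}$, and*
$$\mu_ta_{t+1}=\hat\theta_t+\beta P_ta_{t+1}/w_t,\qquad\text{that is,}\qquad \langle\hat\theta_t,v_{t,i}\rangle=\mu_tg_{t,i}\alpha_{t,i}.$$

**Lemma 2 (Martingale bounds).** *Let $\eta_t=\sum_{s\le t}a_s\epsilon_s$, so that $\Lambda_te_t=\eta_t-\theta^\star$. Each of the following holds with probability at least $1-e^{-x}$.*

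*(a) For a deterministic $V\succ0$ and all $t$,*
$$\|\eta_t\|^2_{(V+\Lambda_t-I)^{-1}}\le\sigma^2\log\frac{\det(V+\Lambda_t-I)}{\det V}+2\sigma^2x.$$

*(b) Over a fixed time interval, for predictable $h_t$, $\ \sum h_t\epsilon_{t+1}\le\frac{\sigma^2}2\sum h_t^2+x$.*

*(c) Over a fixed time interval, $\ \sum w_t^2\epsilon_{t+1}^2\le2\sigma^2\sum w_t^2+4\sigma^2x$.*

**Lemma 3 (Coarse bounds).** *Let $1\le t\le T$. Always $1/\lambda_{t,d}=\widetilde O(t^{-1/2})$. Also $\mathbb P(\mathcal G_T^c)\le e^{-\log^2T}$ and $\|M_t\|_{L^p}\le C_p(d\log 2t)^2$. On $\mathcal G_T$:*

- *$\lambda_{t,2}$ and $|\lambda_{t,1}-t|$ are $\widetilde O(\sqrt t)$;*
- *$\bar\theta_t,\hat\theta_t,a_{t+1}$ and $v_{t,1}$ (suitably signed) are within $\widetilde O(t^{-1/4})$ of $\theta^\star$;*
- *$tw_t^2$, $tb_t^2$, $z_t^{\pm1}$, $K_t^\tau$, $Y_t^\tau$ and $y_{t,i}^{\pm1}$ for $i\ge2$ are $\widetilde O(1)$.*

The quantities whose expectations we take have $L^p$ norms at most $C_pT^C$. By Cauchy–Schwarz, $\mathcal G_T^c$ therefore contributes negligibly to them.

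For the next lemma, let $\mathbb P_\rho$ be the joint law of the parameter $\theta$ and the data when $\theta$ is uniform on the sphere of radius $\rho$. The data include the random basis. Put
$$A=\lambda_T^\star\big(\|\theta\|^2-\langle\hat\theta_T,\theta\rangle^2\big)/\sigma^2,\qquad Z=\Lambda_T^{1/2}(\bar\theta_T-\theta)/\sigma.$$

**Lemma 4 (Symmetry).** *Suppose Assumption 3 holds.*

*(a) Dividing $\theta$ and the rewards by $\rho$ turns $\mathbb P_\rho$ into $\mathbb P_1$ with noise level $\sigma/\rho$. The actions, $A$ and $Z$ are unchanged.*

*(b) Rotation-invariant functions of the parameter and data have the same law under $\mathbb P_1$ as under a fixed $\theta^\star$. Moreover $W\overset d=\sqrt A\,S_{1:k}$, with $S$ independent and uniform on the unit sphere of $\mathbb R^n$. If $d_K$ is the Kolmogorov distance between $\|W\|$ and $\chi_k$, then $d_K\le\mathsf D_k\le2d_K$.*

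*(c) The likelihood at time $t$ is proportional to $e^{\|\theta\|^2/2\sigma^2}\varphi_t(\theta)$, where $\varphi_t$ is the density of $\mathcal N(\bar\theta_t,\sigma^2P_t)$.*

*(d) On $\mathcal G_T$, $\ A=\lambda_T^\star Z^\top P_TZ+o_*$.*

We choose the constants in Theorem 4 and Section 4 for the larger interval $[\sigma_1/2,2\sigma_2]$. By (a), these results then apply to every $\mathbb P_\rho$ used below.

For a unit vector $v$, let $\Sigma_v=Tvv^\top+\lambda_T^\star(I-vv^\top)$ and $J_v=\Sigma_v^{-1/2}\Lambda_T\Sigma_v^{-1/2}-I$.

**Lemma 5 (Stability for small $\gamma$).** *For $v\in\{\theta^\star,\hat\theta_T\}$, $\ \big\|\min\{1,\|J_v\|\}\big\|_{L^p}\le C_p\gamma$.*

## B Proof of Theorem 1

Necessity follows from Theorem 2(b) with $\sigma=\sigma_2$, because $d\sqrt k/\beta^2\ge(\sqrt k/\beta)^2$.

For sufficiency, take any sequence $(d,k,\beta,\sigma,T)$ with $\beta/\sqrt k\to\infty$. Theorem 2(a) covers subsequences with bounded $d$, so assume $d\to\infty$. We work under $\mathbb P_1$ and write $\lambda=\lambda_T^\star$. Note that $\gamma=o(d)$.

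**Step 1: quadratic forms.** We show that for every matrix $B$ determined by the data,
$$Z^\top BZ=\operatorname{tr}B+O_p(\|B\|_F\log d).\tag{8}$$
We may assume $B$ is symmetric. Let $f$ be the density of $\|\theta'\|$ when $\theta'\sim\varphi_T$, and let $\mathcal I=\{\rho:|\rho-1|\le d^2/\sqrt T\}$. For any $\theta'$,
$$\big|\|\theta'\|^2-\|\bar\theta_T\|^2\big|\le2\|\bar\theta_T\|_{P_T}\|\theta'-\bar\theta_T\|_{\Lambda_T}+\|\theta'-\bar\theta_T\|_{\Lambda_T}^2/\lambda_{T,d}.$$
By Theorem 4 the right side is $O_p(d^{3/2}/\sqrt T)$, both for $\theta'=\theta$ and for $\theta'\sim\varphi_T$. Hence $\int_{\mathcal I}f\to1$ in probability.

By Lemma 4(c), $f(\rho)/f(1)$ equals $\rho^ne^{(1-\rho^2)/2\sigma^2}$ times the likelihood ratio of the data under $\mathbb P_\rho$ and $\mathbb P_1$. Its mean is thus at most $2$ on $\mathcal I$. Integrating over $\mathcal I$ and applying Markov's inequality gives
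$$\sqrt T/f(1)=O_p(d^2).$$

Fix $L$. By the Gaussian tail bound for quadratic forms (Vershynin, 2018, Theorem 6.2.1), a standard normal vector $Z'$ satisfies
$$|Z'^\top BZ'-\operatorname{tr}B|+\|BZ'\|\le C_L\|B\|_F\log d\tag{9}$$
with probability at least $1-d^{-L}$. Let $\mathcal B$ be the set of unit vectors $\theta$ with
$$|Z^\top BZ-\operatorname{tr}B|>C_L'\|B\|_F\log d\quad\text{and}\quad\theta^\top\Lambda_T(\bar\theta_T-\theta)\ge-\sqrt T\log d.$$
The second condition holds with probability tending to one, since $\mathbb E\langle\theta,\eta_T\rangle^2\le\sigma^2T$.

Take $\theta\in\mathcal B$ and $1\le\rho\le1+T^{-1/2}$. Replacing $\theta$ by $\rho\theta$ moves $Z$ by at most $C$, so the new vector violates (9) if $C_L'$ is large. Also $\varphi_T(\rho\theta)\ge d^{-C}\varphi_T(\theta)$. Integration in polar coordinates yields
$$\mathbb P_1(\theta\in\mathcal B\mid\text{data})\le d^{C-L}\sqrt T/f(1).$$
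Taking $L>C+2$ proves (8).

**Step 2: the bulk subspace.** Define
$$E=\operatorname{span}\{v_{T,i}:i\ge2,\ |y_{T,i}-1|\le\tfrac12\}\cap\bar\theta_T^\perp,\qquad m=\dim E.$$
Theorem 4 gives $d-m=O_p(1+\gamma)$, so we may ignore the event $m\le d/2$. Let $\mathsf P_E$ be the orthogonal projection on $E$, and put
$$\zeta=\mathsf P_E\theta=-\mathsf P_Ee_T,\qquad Q=\Lambda_T^{1/2}\mathsf P_EP_T^{1/2},\qquad N=\frac{m-Z^\top QZ}{\sqrt{2d}}.$$
Then $\Lambda_T^{1/2}\zeta=-\sigma QZ$, $\|Q\|\le\sqrt3$, $\operatorname{tr}Q=m$, and $I-Q$ has rank $d-m$. By Theorem 4, the trace and squared Frobenius norm of $\lambda P_T-I$ are $O_p(1+\gamma)$.

Apply (8) to $Q^\top Q$, $\lambda P_T^{1/2}\mathsf P_EP_T^{1/2}$, $I-Q$ and $\lambda P_T-I$. With Lemma 4(d), we obtain
$$\|QZ\|^2=(1+o_p(1))d,\qquad \lambda\|\zeta\|^2=(1+o_p(1))\sigma^2d,\tag{10}$$
$$\|Z\|^2=d-\sqrt{2d}\,N+O_p(\sqrt{1+\gamma}\log d),\qquad A=n-\sqrt{2d}\,N+O_p(\gamma+\log^2d).\tag{11}$$

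**Step 3: $N$ is asymptotically standard normal.** Fix $x\in\mathbb R$ and set $h=x\sigma^2\sqrt{2d}/\lambda$ and $\rho^2=1+h$. We compare the laws of the triple $(\text{data},\theta-\zeta,\zeta/\|\zeta\|)$ under $\mathbb P_\rho$ and $\mathbb P_1$.

For a fixed subspace $E$ and $\theta$ uniform on the sphere of radius $\rho$, the vector $\theta-\zeta$ has density
$$c_{d,m}\,\rho^{2-d}\big(\rho^2-\|\theta-\zeta\|^2\big)^{(m-2)/2}$$
on the ball of radius $\rho$ in $E^\perp$. The direction of $\zeta$ is independent and uniform. The point of radius $\rho$ with the same triple as a unit vector $\theta$ is $\theta+s\zeta$, where $(1+s)^2=1+h/\|\zeta\|^2$. By Lemma 4(c), the likelihood ratio is
$$\mathcal R=\rho^{2-d}e^{h/2\sigma^2}(1+s)^{m-2}\exp\Big(-sZ^\top QZ-\frac{s^2}2\|QZ\|^2\Big),$$
with $\mathcal R=0$ if $\|\zeta\|^2\le-h$.

We have $dh\to0$, and (10) gives $s=(x+o_p(1))/\sqrt{2d}$. Therefore
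$$\log\mathcal R=(x+o_p(1))N-x^2/2+o_p(1).$$
Since $\mathbb E_1\mathcal R\le1$, the choices $x=\pm1$ show that $N$ is tight. Hence $\log\mathcal R$ is tight for each $x$.

By Lemma 4(a), exchanging the two spheres amounts to replacing $(\sigma,x)$ by $(\sigma/\rho,-x)$. So the reverse log-likelihood ratio is tight under $\mathbb P_\rho$. Le Cam's first lemma (van der Vaart, 1998, Lemma 6.4) then gives contiguity, and every weak limit point of $\mathcal R$ under $\mathbb P_1$ has mean one. Each limit point $N_\infty$ of $N$ thus satisfies $\mathbb Ee^{xN_\infty}=e^{x^2/2}$ for all $x$. This proves $N\Rightarrow\mathcal N(0,1)$.

**Step 4: conclusion.** By (11) and quantile coupling, there is $A_0\sim\chi_n^2$ with $|A-A_0|=O_p(\gamma)+o_p(\sqrt d)$. The vector $G=\sqrt{A_0}\,S_{1:k}$ is standard normal. Realizing $W$ as $\sqrt A\,S_{1:k}$,
$$\big|\|W\|-\|G\|\big|=\|G\|\,\big|\sqrt{A/A_0}-1\big|=O_p(\sqrt k/\beta)+o_p(1)=o_p(1).$$
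The $\chi_k$ densities are uniformly bounded, so $\mathsf D_k\to0$ by Lemma 4(b). ∎

For the instability claim in Section 3.2, take $k=n$. Since $E\perp v_{T,1}$, we have $\|U^\top v_{T,1}\|^2=1-\langle v_{T,1},\theta\rangle^2\ge\|\zeta\|^2$. By (10),
$$\|U^\top\Lambda_TU\|/\lambda\ge\lambda_{T,1}\|\zeta\|^2/\lambda=(1+o_p(1))\sigma^2\gamma^2/2.$$

## C Proof of Theorem 2

### C.1 The upper bound

Constants here may depend on $d$, and we may assume $\gamma$ is small. By Lemma 4(b), it suffices to compare $A$ with $\chi_n^2$ under $\mathbb P_1$. Write $u=\hat\theta_T$ and
$$\theta=\langle u,\theta\rangle u+\frac{\sigma x}{\sqrt{\lambda_T^\star}},\qquad q=\frac{\sqrt T(\|\bar\theta_T\|-1)}\sigma,\qquad \chi=\frac{\sigma\sqrt T}{\lambda_T^\star}=O(\gamma).$$
Here $x\perp u$ and $A=\|x\|^2$. The variable
$$\Xi=1+|q|+\gamma^{-1}\min\{1,\|J_u\|\}+\gamma^{-2}|\mathcal L_T|$$
is a function of the data. We have
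$$\big|\|\bar\theta_T\|-1\big|\le2\|\bar\theta_T\|_{P_T}\|e_T\|_{\Lambda_T}+\|e_T\|^2,\qquad A\le y_{T,d}\|Z\|^2.$$
Theorem 4 and Lemma 5 therefore bound all moments of $\Xi$ and $\|x\|$. So the event
$$\mathcal E=\{\Xi\le\gamma^{-1/10},\ \|x\|\le\gamma^{-1/10},\ \langle u,\theta\rangle>0\}$$
has probability $1-O(\gamma^2)$. We work on $\mathcal E$.

**Step 1: expanding the posterior.** In the decomposition $\mathbb Ru\oplus u^\perp$, write
$$J_u=\begin{pmatrix}j&\mathsf v^\top\\ \mathsf v&B\end{pmatrix},\qquad \|J_u\|\le\gamma\Xi.$$
Since $\operatorname{tr}\Lambda_T=T+d$, both $j$ and $\lambda_{T,1}/T-1$ are negligible. Also $\det(I+J_u)=e^{\mathcal L_T}\lambda_{T,1}/T$. Expanding the logarithm gives $\operatorname{tr}B=O(\gamma^2\Xi^2)$.

Up to a negligible term, the vector $\mathbf z=\Sigma_u^{1/2}e_T/\sigma$ equals $(q+\chi\|x\|^2/2,\,-x)$. Hence
$$\|Z\|^2=\mathbf z^\top(I+J_u)\mathbf z=q^2+\|x\|^2+\big[x^\top Bx-2q\,\mathsf v^\top x+\chi q\|x\|^2\big]+O\big(\gamma^2\Xi^2(1+\|x\|)^4\big).$$
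By Lemma 4(c), the density of $x$ given the data and $\mathcal E$ is proportional to $e^{-\|Z\|^2/2}/\langle u,\theta\rangle$. The denominator differs negligibly from one.

The bracket is bounded on $\mathcal E$, so we may expand the exponential to first order, with error $O(\gamma^2\Xi^4(1+\|x\|)^4)$. The average of the bracket over directions of $x$ is $(\operatorname{tr}B/n+\chi q)\|x\|^2$. After normalization, the conditional density of $A$ is therefore
$$p_n(a)\big[1-\tfrac12\chi q\,(a-n)\big]$$
up to an $L^1$ error $O(\gamma^2\Xi^4)$, where $p_n$ is the $\chi_n^2$ density. Averaging over the data bounds the total variation distance by
$$C\gamma^2+C\gamma\,\big|\mathbb E[q\mathbf 1_{\mathcal E}]\big|.$$

**Step 2: centering $q$.** On $\mathcal E$, the vector $T^{-1/2}\Sigma_u^{1/2}\theta$ differs negligibly from $u$. Thus
$$\frac{\langle\theta,\eta_T\rangle-1}{\sigma\sqrt T}=T^{-1/2}(\Sigma_u^{1/2}\theta)^\top(I+J_u)\mathbf z=q+O\big(\gamma\Xi^2(1+\|x\|)^2\big).$$
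The left side has negligible mean and bounded second moment. By Cauchy–Schwarz, its expectation on $\mathcal E^c$ is $O(\gamma)$. So $\mathbb E[q\mathbf 1_{\mathcal E}]=O(\gamma)$, which proves (a). ∎

### C.2 The lower bound

Let $\theta$ have a uniform direction and an independent radius $\rho=1+T^{-1/5}\upsilon$, where $\upsilon$ has density $30\upsilon^2(1-\upsilon)^2$ on $[0,1]$. Expectations in this subsection refer to this mixture, and times lie in $[T,CT]$. Proposition 1 still holds, because $\|\bar\theta_t\|=1+o_*$. The moment bounds of Propositions 2–4 transfer by Lemma 4(a).

**Step 1: the posterior is almost Gaussian.** Let $\pi$ be the prior density on $\mathbb R^d$ multiplied by $e^{\|\theta\|^2/2\sigma^2}$. Then $\mathbb E\|\nabla\log\pi(\theta)\|^2=\widetilde O(T^{2/5})$, and the posterior is proportional to $\pi\varphi_t$. Integration by parts gives
$$\mathbb E[b_t\mid\text{data}_t]=-\sigma^2\big\langle P_ta_{t+1},\ \mathbb E[\nabla\log\pi\mid\text{data}_t]\big\rangle.$$
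By Lemma 3, $\|P_ta_{t+1}\|=\widetilde O(t^{-3/4})$ and $h_t^\tau=\widetilde O(t^{-1/2})$. Hence
$$t\,\mathbb E\big|h_t^\tau\,\mathbb E[b_t\mid\text{data}_t]\big|=\widetilde O(T^{-1/20}).\tag{12}$$

The Gaussian logarithmic Sobolev inequality (Gross, 1975) bounds the relative entropy of the posterior with respect to $\varphi_t$ by
$$\tfrac12\sigma^2\|P_t\|\,\mathbb E\big[\|\nabla\log\pi\|^2\mid\text{data}_t\big].$$
This has mean $\widetilde O(T^{-1/10})$. By Pinsker's inequality, the expected total variation distance between the posterior and $\varphi_t$ is negligible.

**Step 2: excess exploration is at least $c\kappa$.** Fix $H\in[T,CT]$ and put
$$[\![X]\!]=\sum_{H\le t<2H}\frac{\mathbb EX_t}t.$$
Propositions 2–4 at horizon $2H$ give
$$[\![(K^0)^2]\!]\le C\gamma^2,\qquad [\![(z-1)^2]\!]\le C/\beta.\tag{13}$$

Take $\tau=\Theta\lambda_H^\star$, with a large constant $\Theta\ge2$. By Theorem 4, the event $\mathcal F=\{\lambda_{2H,d}>2\lambda_{2H}^\star\}$ has probability at most $C\kappa^2/d^2\le C/\beta^2$. Outside it, $\ell_t\le3\lambda_H^\star$ throughout the interval, so $\phi\le3/\Theta$ and $z\ge1/3$. Cauchy–Schwarz and the $L^2$ bound from Proposition 2 yield
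$$[\![\phi^2(K^0)^2]\!]\le C\gamma^2(\Theta^{-2}+\beta^{-1}),\qquad [\![K^0\mathbf 1_{\mathcal F}]\!]\le C\kappa/\beta.\tag{14}$$

Let $\mathcal T_t$ be the event that $|z-1|\le1/10$, $K^0\le n/20$ and $Y^\tau\le\gamma$. By (6) and (13),
$$[\![\mathbf 1_{\mathcal T^c}]\!]\le C/\beta+[\![K^\tau]\!]/\gamma.$$
Since $\ell(\ell+\tau)/[\lambda_i(\lambda_i+\tau)]\ge(1-g_i)^2\ge1-2g_i$, equation (4) shows that on $\mathcal T_t$,
$$t\nu_t^\tau\ge(1+o_*)\frac{t\,(\Omega/2-2K^0)}{\ell(\ell+\tau)}\ge\frac{c\gamma^2}\Theta.$$

Define $F(y)=\gamma\log(1+y/\gamma)$ for $y\ge0$, and $F(y)=y$ for $y<0$. Then $0<F'\le1$, $F(y)\le y$, and
$$\Delta F(Y^\tau)\ge F'(Y^\tau)\,\Delta Y^\tau-(\Delta Y^\tau)^2/(2\gamma).$$
From (6) and (7), respectively,
$$F'(Y^\tau)(K^\tau)^2\le2\phi^2(K^0)^2+2\gamma K^\tau+o_*,\qquad \frac t\gamma\,\mathbb E(\Delta Y^\tau)^2\le\frac C\beta\,\mathbb E(K^0)^2+o_*.$$
Take expectations and use (12) for the term linear in $b_t$. Up to negligible terms,
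$$t\,\mathbb E\Delta F(Y^\tau)\ge\frac{c\gamma^2}\Theta\mathbb P(\mathcal T_t)-2(1+\gamma)\mathbb EK^\tau-\mathbb E\Big[\Big(2\phi^2+\frac C\beta\Big)(K^0)^2\Big].$$

Multiply by $(2H-t)/(Ht)$ and sum over $H\le t<2H$. These weights are at most $1/t$ and sum to at least $1/4$. By summation by parts and (6), the left side is at most $2[\![K^\tau]\!]$ plus a negligible term. With (13) and (14),
$$C(1+\gamma)[\![K^\tau]\!]\ge\gamma^2\big(c/\Theta-C/\Theta^2-C/\beta\big)-\text{negligible}.$$
Choosing $\Theta$ and then $\beta_0$ large gives $[\![K^\tau]\!]\ge c\kappa$. Since $K_t^\tau$ decreases in $\tau$, (14) now implies
$$\Big[\!\!\Big[\frac{z}{1+z}K^{\lambda_t^\star}\Big]\!\!\Big]\ge c\kappa.\tag{15}$$

**Step 3: a variance deficit.** Write
$$\mathcal H_t=\sum_{i\ge2}\log\frac{\lambda_{t,i}+\lambda_t^\star}{2\lambda_t^\star}-\frac{\mathcal L_t}2.$$
Use (4) and (5) with $\tau=\lambda_t^\star$, and account for the change in $\lambda_t^\star$. This gives
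$$2t\,\Delta\mathcal H=\frac{2z}{1+z}K^{\lambda_t^\star}-\frac{d+1}2(z-1)^2-\sum_{i\ge2}\frac{z-y_i}{(1+z)(1+y_i)}+o_*.$$
We also have the identity
$$\sum_{i\ge2}(1-y_i)=\sum_{i\ge2}(z-y_i)+\frac n2(z-1)^2-\frac n2(z^2-1).$$
Using $z\ge y_i$, $d+1\le3n$ and (4), we get
$$3\sum_{i\ge2}(1-y_i)\ge\frac{2z}{1+z}K^{\lambda_t^\star}-2t\,\Delta\Big(\mathcal H+\frac{3n}{2(d+1)}\mathcal L\Big)+o_*.$$
Sum the expectations with weights $1/t$ over $T\le t<2^JT$. By (15), the first term contributes at least $cJ\kappa$. By Propositions 3 and 4, the telescoping term is $O(\kappa)$. For a large constant $J$, some $T'\in[T,2^JT]$ therefore satisfies
$$\mathbb E\sum_{i\ge2}(1-y_{T',i})\ge c\kappa.\tag{16}$$

**Step 4: detecting the deficit.** Work at time $T'$. Let $\Psi$ be a bounded nonincreasing $C^2$ function with bounded first and second derivatives that equals $e^{-v}$ for $v\ge-1$. For $l\le k$ set
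$$\psi(a)=\mathbb E\,\Psi\big((a\|S_{1:l}\|^2-l)/\sqrt l\big).$$
Take standard normals $G_i$ independent of the data, and put $A_0=\sum_{i\ge2}G_i^2$ and $A_1=\sum_{i\ge2}y_iG_i^2$. Let $\mathsf D^*$ be the supremum of $\mathsf D_k(T',\sigma/\rho)$ over the support of $\rho$.

Since $\Psi$ is bounded and monotone, Lemma 4(a,b) gives $\mathbb E\psi(A)-\mathbb E\psi(A_0)\le C\mathsf D^*$. By Step 1 and Lemma 4(d), $\mathbb E\psi(A)-\mathbb E\psi(A_1)$ is negligible.

Expand $\psi(A_1)$ around $A_0$. By exchangeability and (16), the linear term has mean
$$\frac{\mathbb E\sum_{i\ge2}(1-y_i)}{n\sqrt l}\ \mathbb E\Big[\chi_l^2\,\Big|\Psi'\Big(\frac{\chi_l^2-l}{\sqrt l}\Big)\Big|\Big]\ge\frac{c\kappa\sqrt l}d.$$
For the remainder, $|\psi''|\le Cl/d^2$, and $\mathbb E(A_1-A_0)^2\le C\kappa(1+\kappa)$ by Theorem 4. When $l=1$, $\psi$ is convex on $[0,\infty)$ and the remainder is nonnegative. Hence $\mathsf D^*\ge c\kappa\sqrt l/d$ whenever $l=1$ or $\sqrt l\le c'd/(1+\kappa)$. The largest admissible $l\le k$ gives
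$$\mathsf D^*\ge c\min\Big\{\frac{\kappa\sqrt k}d,\frac\kappa{1+\kappa}\Big\}\ge\frac c2\min\Big\{\frac{\kappa\sqrt k}d,1\Big\},$$
where the last step uses $\sqrt k\le d$. This proves (b). ∎

## D Proofs of Theorem 3 and Corollary 1

**Theorem 3.** Let $\Sigma=\Sigma_{\theta^\star}$ and $J=J_{\theta^\star}$. Lemma 5 gives $\|J\|=O_p(\gamma)$, and Theorem 4 then gives $\|\Sigma^{1/2}e_T\|=O_p(\sqrt d)$. From $(I+J)\Sigma^{1/2}e_T=\Sigma^{-1/2}(\eta_T-\theta^\star)$,
$$\sqrt{\lambda_T^\star}\,U^\top e_T=U^\top\eta_T/\sqrt{\lambda_T^\star}+O_p(d^{3/2}/\beta).$$
The martingale on the right has predictable covariance $\sigma^2U^\top(\Lambda_T-I)U/\lambda_T^\star$, which tends to $\sigma^2I_k$ in probability. The conditional fourth moments of its increments sum to $O_p(1/\lambda_T^\star)$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) therefore applies. Finally, $U^\top\hat\theta_T=U^\top e_T/\|\bar\theta_T\|$ and $\|\bar\theta_T\|\to1$ in probability. ∎

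**Corollary 1.** The residual vector is within $\|e_T\|_{\Lambda_T}$ of the noise vector. So $\hat\sigma/\sigma=1+o_*$ outside an event of probability $O(1/T)$. On the intersection with $\mathcal G_T$,
$$\frac{\lambda_T^\star\|\hat\theta_T-\theta^\star\|^2}{\hat\sigma^2}=\frac{2A\,\sigma^2/\hat\sigma^2}{1+\langle\hat\theta_T,\theta^\star\rangle}=(1+o_*)A.$$
Such a factor changes the Kolmogorov distance to $\chi_n^2$ negligibly. Part (a) follows from Theorems 1 and 2 and Lemma 4(b), with $k=n$. Part (b) follows from Step 3 of Appendix B and the first relation in (11), whose error is $o_p(\sqrt d)$ when $\beta\gg\log^2d$. ∎

## E Proof of Theorem 4

### E.1 One-step dynamics (proof of Proposition 1)

Write $a=a_{t+1}$ and $R_t=(\Lambda_t+\tau I)^{-1}$. By Lemmas 1 and 3, each of $\mu$, $\|\bar\theta_t\|$, $\alpha_1^2$, $g_1$ and $(\lambda_1+\tau)/t$ equals $1+o_*$. So does $\Delta\lambda_{t,1}$, which lies in $[\alpha_1^2,1]$.

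Since $2tw^2=(d+1)z^2/\mu^2$, the formula for $\Omega$ follows. The increment of $\log\det(\Lambda_t+\tau I)$ is $\log(1+a^\top R_ta)$. Removing the top eigenvalue gives
$$t\,\Delta\sum_{i\ge2}\log(\lambda_i+\tau)=t\sum_{i\ge2}\frac{\alpha_i^2}{\lambda_i+\tau}+o_*.$$
The case $\tau=0$ completes (4). Equation (5) follows from the identity
$$\frac1{\lambda_i+\tau}=\frac\phi{\lambda_i}+(1-\phi)\frac{g_i}{\lambda_i+\tau}.\tag{17}$$

By Lemma 1,
$$Y^\tau=t\sum_{i\ge2}\frac{g_i^2\alpha_i^2}{\lambda_i+\tau}+o_*,\qquad t\,\bar\theta_t^\top R_ta=1+K^\tau+o_*.\tag{18}$$
This gives the inequalities in (6). Multiplying (17) by $tg_i\alpha_i^2$ and summing gives the equality in (6).

The ridge update is $\bar\theta_{t+1}=\bar\theta_t+P_{t+1}a(\epsilon_{t+1}-b_t)$, and
$$P_{t+1}a=\frac{P_ta}{1+w^2},\qquad R_{t+1}=R_t-\frac{R_taa^\top R_t}{1+a^\top R_ta}.$$
Expanding $Y_{t+1}^\tau$ and using (18) yields (7), with
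$$h_t^\tau=2(t+1)\bar\theta_t^\top R_{t+1}P_{t+1}a,\qquad \nu_t^\tau=(t+1)\|P_{t+1}a\|_{R_{t+1}}^2.$$
The formula for $\nu_t^\tau$ follows from $R_t/(1+w^2)\preceq R_{t+1}\preceq R_t$. For $h_t^\tau$, Lemma 1 gives
$$0\le t\,\bar\theta_t^\top R_tP_ta=(1+o_*)\,t\sum_i\frac{g_i\alpha_i^2}{\lambda_i(\lambda_i+\tau)}\le\frac{K^0+o_*}{\lambda_d+\tau}.$$
Replacing $R_t$ by $R_{t+1}$ changes this by at most $\widetilde O(w^2)/(\lambda_d+\tau)$. ∎

### E.2 Total excess exploration (proof of Proposition 2)

Put
$$\omega_t=(t/T)^{1/4},\qquad m_t=\frac{\omega_tt}{\min\{\lambda_{t,d},\lambda_t^\star\}^2}.$$
Suppose $t\ge s_0$ and $T_{j+1}\le t\le T_j$. For $T_{j+2}\le s<T_{j+1}$ we have $\mu_s\le2$, so Lemma 1 gives $w_s\ge\beta/(2\lambda_{t,d})$. Summing squares, and using $M\ge d$ for the term with $\lambda_t^\star$, we get $m_t\le C2^{-j/4}M_{T_{j+1}}/\beta^2$. Therefore
$$\max_{s_0\le t\le T}m_t\le\frac{C\bar M_T}{\beta^2},\qquad \sum_{t=s_0}^{T-1}m_t(w_t^2\epsilon_{t+1}^2+b_t^2)\le\frac{C\bar M_T^2}{\beta^2}.\tag{19}$$

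Let $V_t=\omega_tY_t^0+\omega_t^{-1}Y_t^\tau$. The weights change the coefficient of $Y$ in (7) to $5/4$ and $3/4$, respectively. By (6), the term $-2K$ absorbs both. Thus
$$\Delta V_t\le-\frac{\omega_t(K^0)^2}t-\frac{K^\tau+(K^\tau)^2+o_*}{\omega_tt}+h_t(\epsilon_{t+1}-b_t)+\nu_t(\epsilon_{t+1}-b_t)^2,\tag{20}$$
where $h_t=\omega_{t+1}h_t^0+\omega_{t+1}^{-1}h_t^\tau$, and $\nu_t$ is defined likewise. Since $1/(\omega_t\tau)=\omega_t/\lambda_t^\star$,
$$h_t^2\le Cm_t\frac{\omega_t}t\big((K^0)^2+o_*\big),\qquad 0\le\nu_t\le Cm_tw_t^2.$$

Let $\mathcal Q=\sum\omega_t(K_t^0)^2/t$, with all sums over $s_0\le t<T$. Young's inequality and (19) give
$$\sum|h_tb_t|+\sum\nu_t(\epsilon_{t+1}-b_t)^2\le\mathcal Q/4+C\bar M_T^2/\beta^2.$$
Apply Lemma 2(b) to $\beta^2h_t/l$ and take a union bound over integers $l\ge1$. For all $l$ simultaneously,
$$\sum h_t\epsilon_{t+1}\le\frac{\sigma^2\beta^2}{2l}\sum h_t^2+\frac{l(l+\xi)}{\beta^2}.$$
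With $l=\lceil C\bar M_T\rceil$, (19) bounds the right side by $\mathcal Q/4+C\hat\gamma^2$.

By (18) and Lemma 3, $Y_{s_0}^\tau=\widetilde O(\omega_{s_0}^2)+o_*$, so $V_{s_0}$ is negligible. Summing (20) and using $Y\ge o_*$ gives
$$|Y_T^0|+\frac{\mathcal Q}2+\sum\frac{K_t^\tau+(K_t^\tau)^2}{\omega_tt}\le C\hat\gamma^2.$$
In particular $\sum K_t^\tau/t\le C\hat\gamma^2$. Since $\sum\omega_t/t\le C$, Cauchy–Schwarz also gives $\sum K_t^\tau/t\le C\hat\gamma$. ∎

### E.3 Concentration of the spectrum (proof of Proposition 3)

Keep $\tau=\lambda_T^\star$. Put $\phi_t^\star=\lambda_t^\star/(\lambda_t^\star+\tau)$ and $\psi_t=\phi_t^\star(1-\phi_t^\star)\ge\frac14\sqrt{t/T}$. Consider
$$\Phi_t=\sum_{i\ge2}\log\frac{\lambda_{t,i}+\tau}{\lambda_t^\star+\tau}-\phi_t^\star\mathcal L_t.$$
Then $\Phi_T=\mathcal H_T$, and $\Phi_{s_0}$ is negligible by Lemma 3. Equations (4) and (5) give
$$2t\,\Delta\Phi=(\phi-\phi^\star)\Omega-\psi\mathcal L+2(1-\phi)K^\tau+o_*.$$
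Concavity of $x\mapsto x/(x+\tau)$ gives $\phi-\phi^\star\le\psi(1/z-1)$. Also $\Omega\ge0$, and
$$(1/z-1)\Omega=(1/z-1)\big(nz^2+2(z^2-1)\big)+o_*\le n(z-z^2)+o_*.$$

Write $\mathcal L=\Gamma-n\log z$, where $\Gamma=\sum_{i\ge2}\log(\lambda_i/\ell)\ge0$. Set $G=z^2-z-\log z\ge(z-1)^2$. Then
$$2t\,\Delta\Phi\le-\psi(\Gamma+nG)+2K^\tau+o_*.$$
Summing and using Proposition 2,
$$\mathcal H_T+\sum_{t=s_0}^{T-1}\sqrt{\frac tT}\,\frac{\Gamma_t+nG_t}t\le C\min\{\hat\gamma,\hat\gamma^2\}.\tag{21}$$

It remains to bound $\mathcal L_T$. Since $0\le z^2-1-2\log z\le2G$, equation (4) can be written as
$$\mathcal L_{t+1}=\Big(1-\frac{d+1}{nt}\Big)\mathcal L_t+\frac{d+1}{nt}(\Gamma_t+\vartheta_tnG_t)+\frac{o_*}t,\qquad 0\le\vartheta_t\le1.$$
Here $1\le(d+1)/n\le3$, so the product of the first factors from $t+1$ to $T-1$ is at most $t/T$. Iterating and applying (21) finishes the proof. ∎

### E.4 Closing the estimates (proof of Proposition 4)

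**Step 1: the estimation error.** For integers $i,j\ge0$, let
$$V_{ij}=e^{-i}\lambda_T^\star(I-\theta^\star\theta^{\star\top})+e^{-j}T\theta^\star\theta^{\star\top}.$$
By a union bound, Lemma 2(a) holds for every $V_{ij}$ with $x=i+j+\xi$. Choose the smallest $i,j$ such that $e^i\ge y_{T,d}$ and $e^j\ge T\|\theta^\star\|_{P_T}^2$. Then $V_{ij}\preceq2\Lambda_T$, so
$$\|e_T\|_{\Lambda_T}^2\le2+2\|\eta_T\|_{P_T}^2\le C\big(d+|\mathcal L_T|+di+j+\xi\big).$$
By (19),
$$y_{T,d}^2\le C\bar M_T/d,\tag{22}$$
so $di\le C\sqrt{d\bar M_T}$. Furthermore,
$$T\|\theta^\star\|_{P_T}^2\le2(1+Y_T^0)+\frac{2T\|e_T\|_{\Lambda_T}^2}{\lambda_{T,d}^2}\le C(\bar M_T+\xi)^2\big(1+\|e_T\|_{\Lambda_T}^2\big).$$
Thus $j\le C+2\log(\bar M_T+\xi)+\log(1+\|e_T\|_{\Lambda_T}^2)$. Absorb the last logarithm into the left side and use Proposition 3. This gives the first claim.

**Step 2: a contraction for $\bar M_T$.** We use the standard least-squares recursion (as in Lai and Wei, 1982),
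$$\Delta\|e_t\|_{\Lambda_t}^2=\frac{w_t^2\epsilon_{t+1}^2+2b_t\epsilon_{t+1}-b_t^2}{1+w_t^2}.$$
Sum it over $T_1\le t<T$. Since $w_t\le1$, Lemma 2(b,c) yields
$$M_T\le C\Big(d+\|e_{T_1}\|_{\Lambda_{T_1}}^2+\sum_{T_1\le t<T}w_t^2+\xi\Big).$$
Moreover,
$$\sum_{T_1\le t<T}w_t^2\le2\log\frac{\det\Lambda_T}{\det\Lambda_{T_1}}\le C\big(d+|\mathcal L_T|+|\mathcal L_{T_1}|\big).$$

Apply Step 1 and Proposition 3 at horizons $T$ and $T_1$, noting that $\bar M_T=M_T+2^{-1/8}\bar M_{T_1}$. For $T\ge\sqrt{T_{\min}}$ and large $\beta_0$, on $\mathcal G_T\cap\mathcal G_{T_1}$,
$$M_T\le C\big(\sqrt{d\bar M_T}+\bar M_T/\beta+\xi\big)\le\bar M_T/100+C(d+\xi).$$
Since $2^{-1/8}/0.99<0.93$,
$$\|\bar M_T\|_{L^p}\le C_pd+0.93\,\|\bar M_{T_1}\|_{L^p}.$$
For $T\ge T_{\min}$, iterate $\lfloor\frac12\log_2T\rfloor$ times and finish with Lemma 3:
$$\|\bar M_T\|_{L^p}\le C_pd+C_pT^{-1/20}(d\log T)^2\le C_pd.\qquad∎$$

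### E.5 Completing the proof

For all $y>0$,
$$(y-1)^2+(y-1-\log y)\le C(1+y)^2\log\frac{1+y}{2\sqrt y},$$
because the last logarithm is comparable to $\min\{\log^2y,|\log y|\}$. Also
$$\sum_{i\ge2}(1-y_{T,i})=\mathcal L_T-\sum_{i\ge2}(y_{T,i}-1-\log y_{T,i}).$$
Theorem 4 now follows from Propositions 2–4, (22) and Hölder's inequality. ∎

## F Proofs of auxiliary lemmas

**Lemma 1.** The objective in (3) is positively homogeneous and exceeds $1$ at $\hat\theta_t$. So the maximizer $a$ has unit norm, and $1\le\mu\le1+\beta w$. The Lagrange condition is the displayed equation; pairing it with $a$ identifies the multiplier as $\mu$.

It remains to show $g_d\ge0$. If $\alpha_d\ne0$, reversing its sign cannot increase the objective. So $\mu g_d\alpha_d^2=\alpha_d\langle\hat\theta_t,v_d\rangle\ge0$. If $\alpha_d=0$, then $\langle\hat\theta_t,v_d\rangle=0$. The derivative at $s=0$ of the objective along $\sqrt{1-s}\,a+\sqrt s\,v_d$ is $-\mu g_d/2$, and it must be nonpositive. ∎

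**Lemma 2.** Part (a) is Theorem 1 of Abbasi-Yadkori, Pál and Szepesvári (2011). Parts (b) and (c) follow from Markov's inequality for exponential supermartingales. For (c), use the conditional bound $\mathbb Ee^{s\epsilon^2/2\sigma^2}\le(1-s)^{-1/2}\le e^s$ with $s=w_t^2/2$. ∎

**Lemma 3.** For $s<t$, Lemma 1 gives $w_s\ge\beta/((1+\beta)\lambda_{t,d})$. On the other hand,
$$\sum_{s<t}w_s^2\le2\log\det\Lambda_t\le2d\log(1+t).$$
This bounds $1/\lambda_{t,d}$. Lemma 2(a) with $V=I$ bounds $\mathbb P(\mathcal G_T^c)$. Together with Lemma 2(c) and $|b_s|\le w_s\|e_s\|_{\Lambda_s}$, it also bounds $M_t$.

On $\mathcal G_T$ we have $\|\hat\theta_t-\theta^\star\|\le2\|e_t\|=\widetilde O(t^{-1/4})$. Lemma 1 gives $\|a_{t+1}-\hat\theta_t\|\le2\beta/\sqrt{\lambda_{t,d}}$. Hence
$$\operatorname{tr}\Lambda_t-\|\theta^\star\|_{\Lambda_t}^2\le n+\sum_{s\le t}\|a_s-\theta^\star\|^2=\widetilde O(\sqrt t).$$
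The left side dominates both $\sum_{i\ge2}\lambda_{t,i}$ and $\lambda_{t,1}(1-\langle v_{t,1},\theta^\star\rangle^2)$. Since $\operatorname{tr}\Lambda_t=t+d$, the first two items follow. The third follows by substituting them into the definitions. ∎

**Lemma 4.** The algorithm uses the rewards only through $\hat\theta_t$, which is unchanged by positive scaling. This gives (a).

Rotating the parameter and the random basis together rotates the whole trajectory, which gives the first two claims of (b). For the last claim, condition on the direction of a spherically symmetric vector, and note that a ray meets a convex set in an interval.

Part (c) follows by completing the square, since the action rule does not depend on $\theta$.

For (d), we have $\sigma^2A=\lambda_T^\star(\|e_T\|^2-\langle\hat\theta_T,e_T\rangle^2)$, and $\langle\hat\theta_T,e_T\rangle^2\le\|\hat\theta_T\|_{P_T}^2\|e_T\|_{\Lambda_T}^2=\widetilde O(1/T)$. ∎

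**Lemma 5.** Assume $\gamma\le1$ and write $\lambda=\lambda_T^\star$ and $v_1=v_{T,1}$. By Theorem 4, outside an event of probability $C_p\gamma^p$ we are on $\mathcal G_T$ and $\sum_{i\ge2}(1-y_{T,i})^2\le1/4$. There,
$$\|J_{v_1}\|^2\le C\sum_{i\ge2}(1-y_{T,i})^2+o_*,$$
$$\frac T\lambda\|\hat\theta_T-v_1\|^2\le C|Y_T^0|+o_*,\qquad \frac T\lambda\|\hat\theta_T-\theta^\star\|^2\le\frac{Cd}{\beta^2}\|e_T\|_{\Lambda_T}^2,$$
where the middle bound uses (18). Each right side has $L^p$ norm at most $C_p\gamma^2$. Finally, $I+J_v=B^\top(I+J_{v_1})B$ with $B=\Sigma_{v_1}^{1/2}\Sigma_v^{-1/2}$, and $\|B-I\|\le2\sqrt{T/\lambda}\,\|v-v_1\|$. ∎
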